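\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{\bfseries A Short Proof of the Quasi-synchronization Theorems for High-dimensional Hegselmann-Krause Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Jiang, Yu and Chen described how the quasi-synchronization time of the noisy Hegselmann-Krause (HK) model depends on the boundedness and the dimension of the space. We give a short, self-contained proof of their two theorems. The noise is i.i.d., centered, and bounded by half the confidence threshold. In a cube, the time has an exponential tail if every coordinate of the noise has positive variance. On the line and in the plane, it is almost surely finite if the noise has nonsingular covariance. In unbounded space, some initial states give it infinite mean, and from dimension three on some make it infinite with positive probability. The last statement no longer requires symmetric noise. The line and the plane are treated together, by induction on the energy of the HK model.
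\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model \cite{HK}, each agent repeatedly moves to the average opinion of the agents within a fixed confidence threshold. Without noise, the population may freeze into separate clusters. With a little noise the clusters wander, and they can meet and merge. Su, Chen and Hong \cite{SCH} proved that in an interval this leads almost surely to quasi-synchronization, meaning that all agents become and remain neighbors. Su, Guo, Chen and Chen \cite{SGCC} proved the same on the real line.

Higher dimensions were studied by Su, Jiang, Yu and Chen \cite{SJYC}. For nondegenerate centered noise bounded by half the threshold, their Theorem~3.1 says that the quasi-synchronization time is integrable in a cube. Their Theorem~3.5 says that in $\R$ and $\R^2$ it is almost surely finite but need not be integrable, and that in $\R^d$, $d\ge3$, with symmetric noise, it need not be finite. Their proofs use a hitting-time lemma for general projected systems, a lemma on stretched random walks, and an iterated construction of stopping times. For almost sure finiteness they quote \cite{SGCC} when $d=1$, and refer to a similar argument when $d=2$. We know of no other proof of these theorems.

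The planar case needs care. The argument of \cite{SGCC} contracts a group of agents by pushing its lower half up and its upper half down. A planar noise, which may take only three values, cannot push in a prescribed direction. Moreover, two clusters that touch need not merge.

In this paper we prove both theorems directly. In the cube, we give all agents nearly the same noise and press them against one face after another. In unbounded space, both negative statements follow from one comparison with a random walk. For almost sure finiteness in $\R$ and $\R^2$, we do not try to contract or merge anything. We show that \emph{a single contact between tight clusters takes the energy of the configuration below the next integer}. The energy is bounded, so an induction finishes the proof. No result of \cite{SJYC,SCH,SGCC} is assumed.

Several ingredients are borrowed. Prescribing the noise for finitely many steps is the method of \cite{SCH}, and the plan of forming clusters and waiting for two of them to approach is that of \cite{SGCC}. The energy comes from the deterministic theory \cite{RMF}, and Lemma~\ref{lem:energy} with its proof is a qualitative form of Martinsson's \cite[Proposition~2.2]{Mar}. Lemma~\ref{lem:walk} is classical, and we prove it by the usual Lyapunov functions; see \cite{MPW}. Our contribution is the way these are combined.

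Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the results, first in bounded and then in unbounded space. Section~\ref{sec:end} concludes.

\section{Model and preliminaries}\label{sec:model}

Let $\V=\{1,\dots,n\}$ with $n\ge2$, and fix a threshold $\epsilon>0$. In a state $x=(x_1,\dots,x_n)\in(\R^d)^n$, agents $i$ and $j$ are \emph{neighbors}, written $i\sim j$, if $\|x_i-x_j\|\le\epsilon$ in the Euclidean norm. Put
\[
 \mathcal N_i=\{j:j\sim i\},\qquad F_i(x)=\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}x_j .
\]
The \emph{bounded} model, on $[-1,1]^d$, and the \emph{unbounded} model, on $\R^d$, are
\begin{align}
 x_i(t+1)&=\Pi\big(F_i(x(t))+\xi_i(t+1)\big),\label{eq:bounded}\\
 x_i(t+1)&=F_i(x(t))+\xi_i(t+1),\label{eq:unbounded}
\end{align}
where $\Pi$ truncates each coordinate to $[-1,1]$. Throughout, the $\xi_i(t)$ are i.i.d.\ with law $\mu$ and covariance matrix $\Sigma$, and
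\begin{equation}\label{eq:noise}
 \E\,\xi_i(t)=0,\qquad \|\xi_i(t)\|\le\delta\le\epsilon/2 .
\end{equation}
We write $\mathcal F_t$ for the history up to time $t$, and $\Pp_x$ for the law of the process started at $x$.

\begin{defn}
Let $d_\V(t)=\max_{i,j}\|x_i(t)-x_j(t)\|$. The \emph{quasi-synchronization time} is
\[
 T=\inf\{t\ge0:d_\V(t)\le\epsilon\}.
\]
\end{defn}

If $d_\V(t)\le\epsilon$, all agents compute the same average, so $d_\V(t+1)\le2\delta\le\epsilon$. Thus quasi-synchronization, once reached, is permanent.

We shall prescribe the noise in the following way. Fix a finite subset $S$ of the support of $\mu$ and a tolerance $\eta>0$. To \emph{steer} the step from $t$ to $t+1$ is to assign each agent an $\mathcal F_t$-measurable \emph{target} in $S$. The step \emph{succeeds} if every $\xi_i(t+1)$ is within $\eta$ of its target. Given $\mathcal F_t$, this has probability at least
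\[
 q=\min_{v\in S}\mu\{y:\|y-v\|\le\eta\}^{\,n}>0 .
\]
A \emph{protocol} decides from the history which steps to steer and how, and is abandoned at the first failure. By conditioning at each steered step in turn, \emph{a protocol that steers at most $M$ steps has no failure with probability at least $q^M$.}

From probability theory we use only the strong Markov property, Wald's identity, convergence and optional stopping for nonnegative supermartingales, and L\'evy's zero-one law; see \cite{Dur}.

\section{Main Results}\label{sec:main}

\subsection{Case of bounded space}

\begin{thm}\label{thm:bounded}
Consider \eqref{eq:bounded} under \eqref{eq:noise}, with any $d\ge1$, and suppose that every coordinate of the noise has positive variance. There are $M\in\mathbb N$ and $p>0$ such that, for every initial state,
\[
 \Pp\{T>mM\}\le(1-p)^m,\qquad m\ge1 .
\]
In particular, $\E\,T\le M/p<\infty$.
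\end{thm}

\begin{proof}
Each coordinate of the noise is centered and not identically zero. So there are $a>0$ and points $v_1,\dots,v_d$ in the support of $\mu$ such that the $k$th coordinate of $v_k$ is at least $2a$. Put $L=\lceil2/a\rceil$, $M=dL$ and $\eta=\min\{a,\epsilon/(2M\sqrt d)\}$. Steer $d$ blocks of $L$ steps, giving all agents the target $v_k$ in the $k$th block, and suppose that every step succeeds.

Averaging does not enlarge the interval spanned by the $k$th coordinates of the agents. Hence each step of the $k$th block raises its left endpoint by at least $a$, or brings it to $1$. At the end of that block the interval is $\{1\}$. Each later step lengthens it by at most $2\eta$, since the noises differ by at most $2\eta$ and truncation does not increase distances. Therefore $d_\V(M)\le2\eta M\sqrt d\le\epsilon$.

Thus $\Pp_x\{T\le M\}\ge p:=q^M$ for every $x$, and the Markov property gives the result.
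\end{proof}

\subsection{Case of unbounded space}

\begin{thm}\label{thm:unbounded}
Consider \eqref{eq:unbounded} under \eqref{eq:noise}.
\begin{enumerate}
\item[(a)] If $d\le2$ and $\Sigma$ is nonsingular, then $\Pp\{T<\infty\}=1$ for every initial state.
\item[(b)] For every $d\ge1$, there is an initial state with $\E\,T=\infty$.
\item[(c)] If $d\ge3$, there is an initial state with $\Pp\{T<\infty\}<1$, and hence $\E\,T=\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
In \cite{SJYC} the nondegeneracy of the noise is written $\E\,\xi^2\ne\mathbf 0$. We read it as nonsingularity of $\Sigma$. Theorems~\ref{thm:bounded} and~\ref{thm:unbounded} then contain Theorems~3.1 and~3.5 of that paper. For $d\ge2$ it cannot mean only that the noise is nonzero. Indeed, if the noise is orthogonal to a unit vector $e$, two groups placed on hyperplanes orthogonal to $e$ and more than $\epsilon$ apart never interact. So (a) is false for every singular $\Sigma$. Two opposite faces of the cube show in the same way that the variance condition in Theorem~\ref{thm:bounded} is necessary when $\epsilon<2$.
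\end{rem}

By scaling, we take $\epsilon=1$ from now on. We need one lemma on random walks and one on the averaging map $F$.

\begin{lem}\label{lem:walk}
Let $Z(t)$ be a random walk in $\R^d$ with bounded centered i.i.d.\ steps, started at $z$, and let $\sigma_R=\inf\{t\ge0:\|Z(t)\|\le R\}$.
\begin{enumerate}
\item[(i)] If $\|z\|>R$, then $\E\,\sigma_R=\infty$.
\item[(ii)] If $d\le2$ and the steps have nonsingular covariance, then for all large $R$ we have $\sigma_R<\infty$ a.s.\ for every $z$.
\item[(iii)] If $d\ge3$, then for each $R$ there is $z$ with $\Pp\{\sigma_R<\infty\}<1$.
\end{enumerate}
\end{lem}

\begin{proof}
If $\E\,\sigma_R<\infty$, Wald's identity gives $\|z\|=\|\E\,Z(\sigma_R)\|\le R$. This proves (i).

If the covariance is singular, (iii) holds for a long vector $z$ orthogonal to the steps. Otherwise a linear change of variables reduces (ii) and (iii) to identity covariance, and it suffices to treat large $R$ and $\|z\|>R$. With $r=\|y\|$ large, take
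\[
\begin{array}{llll}
 d\le2:& f(y)=\log\log r, & \Delta f\le-(r\log r)^{-2}, & D^3f=O(r^{-3}),\\[3pt]
 d\ge3:& f(y)=r^{-1/2}, & \Delta f\le-\tfrac14r^{-5/2}, & D^3f=O(r^{-7/2}).
\end{array}
\]
By Taylor's formula, the expected change of $f$ in one step from $y$ is $\frac12\Delta f(y)+o(|\Delta f(y)|)$, which is negative for large $r$. So $f(Z(t\wedge\sigma_R))$ is a positive supermartingale when $R$ is large.

For $d\le2$, its convergence shows that $Z$ is a.s.\ bounded on $\{\sigma_R=\infty\}$. But $Z$ is a.s.\ unbounded, as it has arbitrarily long runs of steps near a fixed nonzero vector. This gives (ii). For $d\ge3$, optional stopping gives $R^{-1/2}\,\Pp\{\sigma_R<\infty\}\le\|z\|^{-1/2}$, and (iii) follows.
\end{proof}

Define the \emph{energy} of a state, and its number of ordered pairs of non-neighbors, by
\[
 W(x)=\sum_{i,j\in\V}\min\{\|x_i-x_j\|^2,1\},\qquad K(x)=|\{(i,j):i\not\sim j\}| .
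\]
Then $0\le K\le W<n^2$, and $K=0$ means quasi-synchronization.

\begin{lem}[cf.\ \cite{Mar}]\label{lem:energy}
There is $c\in(0,1]$, depending only on $n$, such that for all $x$,
\[
 W(F(x))\le(1-c)W(x)+cK(x).
\]
\end{lem}

\begin{proof}
Fix the neighbor graph of $x$. Let $A$ be its averaging matrix, so that $F(x)=Ax$, and let $Q(y)=\sum_{i\sim j}\|y_i-y_j\|^2$, summed over ordered pairs. Then
\[
 W(x)=K(x)+Q(x),\qquad W(Ax)\le K(x)+Q(Ax).
\]
For the inner product $\langle y,y'\rangle=\sum_i|\mathcal N_i|\,y_i\cdot y_i'$, the matrix $A$ is self-adjoint and $Q(y)=2\langle y,(I-A)y\rangle$. Being stochastic with positive diagonal, $A$ has its eigenvalues in $(-1,1]$. Expanding in eigenvectors gives $Q(Ax)\le\lambda^2Q(x)$, where $\lambda<1$ bounds the moduli of the eigenvalues other than $1$. There are finitely many graphs, so one $\lambda$ serves for all. Take $c=1-\lambda^2$.
\end{proof}

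Call a state \emph{clustered} if $\sim$ is an equivalence relation, and call the classes \emph{clusters}. Suppose that $x(0)$ is clustered, with at least two clusters. For each of these clusters $C$ and all $t\ge0$, define its \emph{center}
\[
 y_C(t)=\frac1{|C|}\sum_{i\in C}\Big(x_i(0)+\sum_{s=1}^t\xi_i(s)\Big).
\]
The difference $y_C-y_{C'}$ of two centers is a random walk with bounded centered steps of covariance $(1/|C|+1/|C'|)\Sigma$. Let $\tau$ be the first time that agents from different clusters are neighbors. Since $2\delta\le1$, induction on $t$ shows that the members of each cluster remain neighbors up to time $\tau$, and that
\begin{equation}\label{eq:free}
 x_i(t)=y_C(t-1)+\xi_i(t),\qquad i\in C,\quad 1\le t\le\tau .
\end{equation}
In particular, if $\tau<\infty$, two centers are within distance $1+2\delta\le2$ at time $\tau-1$. So if $R\ge2$ and $\sigma$ is the first time that two centers are within distance $R$, then
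\begin{equation}\label{eq:compare}
 T\ge\tau\ge\sigma+1 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}(b) and (c)]
Put one agent at $z$, where $\|z\|>2$, and all the others at $0$. Apply \eqref{eq:compare} with $R=2$. Part (b) follows from Lemma~\ref{lem:walk}(i). Part (c) follows on choosing $z$ as in Lemma~\ref{lem:walk}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unbounded}(a)]
We first fix constants that do not depend on the state. Choose $R\ge2$ so that Lemma~\ref{lem:walk}(ii) applies to the difference of any two centers; only finitely many step laws occur.

As $\Sigma$ is nonsingular, the support of $\mu$ contains an affinely independent set $S=\{v_0,\dots,v_d\}$. The vectors $e_l=v_l-v_0$, $1\le l\le d$, form a basis and have length at most $1$. Rounding coordinates in this basis moves a point by at most some $\rho<1$: take $\rho=\frac12$ if $d=1$, and $\rho=\frac12\max\|e_1\pm e_2\|$ if $d=2$. The vectors $0$ and $\pm e_l$ are differences of elements of $S$. Hence there is $L\ge1$ such that for every $z$ with $\|z\|\le R$ we can choose $u_1,w_1,\dots,u_L,w_L\in S$ with
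\begin{equation}\label{eq:round}
 \Big\|z+\sum_{s=1}^L(u_s-w_s)\Big\|\le\rho .
\end{equation}

Finally, choose the tolerance $\eta>0$ so that $\rho+2L\eta\le1$ and $4n^2\eta\le c/2$. The energy is translation invariant, and $r\mapsto\min\{r^2,1\}$ is $2$-Lipschitz. So by Lemma~\ref{lem:energy}, a successful step in which all agents have target $v_0$ satisfies
\begin{equation}\label{eq:drop}
 W(x(t+1))\le(1-c)W(x(t))+cK(x(t))+c/2 .
\end{equation}

Now let $k\ge1$ be an integer and suppose that $W(x(0))<k+1$. We give a protocol which, if it has no failure, a.s.\ reaches either quasi-synchronization or a state with $W<k$.

\smallskip
\emph{Step 1: form clusters.} As long as the state is not clustered, give all agents the target $v_0$. Such a state has agents $i\sim j\sim l$ with $i\not\sim l$. Then $\|x_i-x_j\|^2+\|x_j-x_l\|^2>\frac12$, so $W-K>1$, and by \eqref{eq:drop} the energy falls by at least $c/2$. After at most $2n^2/c$ steps we therefore reach a clustered state. It has $K\le W<k+1$, so $K\le k$. If there is only one cluster, stop. Otherwise restart the clock and define the centers, $\tau$ and $\sigma$ from this state.

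\smallskip
\emph{Step 2: make contact.} Wait without steering until time $\sigma$. This time is a.s.\ finite by the choice of $R$, and $\sigma<\tau$ by \eqref{eq:compare}. Take distinct clusters $C,C'$ for which $z=y_C(\sigma)-y_{C'}(\sigma)$ has norm at most $R$, and take $u_s,w_s$ as in \eqref{eq:round}. For the noise at time $\sigma+s$, give the target $u_s$ to the members of $C$ and $w_s$ to all other agents. Do this for $s=1,\dots,L$, stopping as soon as $\tau$ is reached. We have $\tau\le\sigma+L$, since otherwise \eqref{eq:free} and \eqref{eq:round} would give, for $i\in C$ and $j\in C'$,
\[
 \|x_i(\sigma+L)-x_j(\sigma+L)\|\le\rho+2L\eta\le1 .
\]

\emph{Step 3: lower the energy.} The step leading to time $\tau$ was steered, with a single target in each cluster. By \eqref{eq:free}, every cluster has diameter at most $2\eta$ at time $\tau$. At most $k$ ordered pairs join different clusters, and at least two of these are now pairs of neighbors. This holds whichever clusters have touched. Thus
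\[
 W(x(\tau))\le k+4n^2\eta^2\le k+c/2,\qquad K(x(\tau))\le k-2 .
\]
Steer one more step with common target $v_0$. By \eqref{eq:drop},
\[
 W(x(\tau+1))\le(1-c)(k+c/2)+c(k-2)+c/2\le k-c<k .
\]

The protocol steers at most $M=\lceil2n^2/c\rceil+L+1$ steps. Put
\[
 p_k=\inf\big\{\Pp_x\{T<\infty\}:W(x)<k\big\}.
\]
The strong Markov property gives $p_{k+1}\ge q^Mp_k$. Also $p_1=1$, because $W<1$ forces $K=0$. Hence $p_{n^2}>0$. Every state has $W<n^2$, so $\Pp\{T<\infty\mid\mathcal F_t\}\ge p_{n^2}$ for all $t$. By L\'evy's zero-one law, the left side converges a.s.\ to the indicator of $\{T<\infty\}$. That indicator therefore equals $1$ a.s.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

The proofs separate the roles of the boundary and the dimension. In a cube, the faces alone bring the agents together in a bounded number of steered steps, whatever the neighbor graph does. In unbounded space, separated clusters must first approach one another as random walks, and \eqref{eq:compare} passes the infinite mean and the transience of those walks on to $T$.

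In dimensions one and two, recurrence supplies the approach, and the energy turns each steered contact into progress. Since the energy is continuous, we never need to know which links form or break under small errors in the noise. This is why the argument needs neither a density nor symmetry, and why it includes the borderline amplitude $\delta=\epsilon/2$.

\begin{thebibliography}{9}

\bibitem{HK} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis, and simulation'', \emph{J. Artificial Societies and Social Simulation}, vol.~5, no.~3, 2002.

\bibitem{SCH} W. Su, G. Chen and Y. Hong, ``Noise leads to quasi-consensus of Hegselmann-Krause opinion dynamics'', \emph{Automatica}, vol.~85, pp.~448--454, 2017.

\bibitem{SGCC} W. Su, J. Guo, X. Chen and G. Chen, ``Noise-induced synchronization of Hegselmann-Krause dynamics in full space'', \emph{IEEE Trans. Automatic Control}, vol.~64, no.~9, pp.~3804--3808, 2019.

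\bibitem{SJYC} W. Su, M. Jiang, Y. Yu and G. Chen, ``Properties of quasi-synchronization time of high-dimensional Hegselmann-Krause dynamics'', arXiv:2507.08900, 2025.

\bibitem{RMF} M. Roozbehani, A. Megretski and E. Frazzoli, ``Lyapunov analysis of quadratically symmetric neighborhood consensus algorithms'', \emph{Proc. IEEE Conference on Decision and Control}, pp.~2252--2257, 2008.

\bibitem{Mar} A. Martinsson, ``An improved energy argument for the Hegselmann-Krause model'', arXiv:1501.02183, 2015.

\bibitem{MPW} M. Menshikov, S. Popov and A. Wade, \emph{Non-homogeneous Random Walks}, Cambridge University Press, 2017.

\bibitem{Dur} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed., Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
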